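# The Polar Local: Matrix Sign Methods Whose Arithmetic Does Not Grow with the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Muon compute the polar factor of a matrix from matrix products alone. At condition number $\kappa$, Polar Express and every other fixed polynomial method need $\Omega(\log\kappa)$ full-size products. We show that this expense can be avoided if the products may have different shapes. Our randomized method, Polar Local, reaches spectral-norm error $\varepsilon$ with $O(\log\kappa+\log\log(1/\varepsilon))$ matrix operations. All of its products together cost as much as $O(\log\log(1/\varepsilon))$ full-size products, **independently of $\kappa$**. At any fixed accuracy, the polar factor of a square matrix therefore takes $O(n^3)$ arithmetic instead of $\Theta(n^3\log\kappa)$, with the same order of matrix operations as Polar Express. We prove that this number of operations is optimal up to a constant factor, and that logarithmically many bits of precision suffice.

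## 1 Introduction

Matrix functions now appear in the inner loop of neural network training. The hardware favors algorithms that make a small number of calls to matrix multiplication, and it penalizes the long chains of dependent steps in classical factorizations. This has renewed interest in a basic question: how much does the polar factor cost if it must be built from a few matrix products?

Amsel et al. (2025) answered this question exactly for compositions of odd polynomials of a given degree. We keep their primitives, products and linear combinations, and add submatrices, Gaussian matrices and Frobenius norm tests. With these additions, an ill-conditioned matrix costs the same arithmetic as a well-conditioned one, up to a constant factor.

### 1.1 The Polar Factor in Muon

Let $M\in\mathbb R^{m\times n}$, $m\ge n$, have full column rank. Its polar factor is
$$\operatorname{polar}(M)=M(M^\top M)^{-1/2},$$
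which replaces every singular value by one. For symmetric $M$, this is the matrix sign function. Muon (Jordan et al., 2024) updates each weight matrix along the polar factor of its momentum, and needs only a digit or so of accuracy. We assume throughout that the singular values of $M$ lie in $[\ell,1]$, and we write $\kappa=1/\ell$.

### 1.2 The Cost of the Polar Factor

**Polynomial methods.** A Newton–Schulz step multiplies the small singular values by $3/2$, so the iteration spends $\Theta(\log\kappa)$ steps before its quadratic convergence begins. Chen & Chow (2014) shortened this phase by rescaling. Polar Express (Amsel et al., 2025) makes it as short as a composition of fixed-degree polynomials allows. Du & Su (2026) save more arithmetic with general polynomial circuits. Such methods can only improve the constant in front of $n^3\log\kappa$, because a product at most doubles the degree.

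**Factorization methods.** Scaled Newton and QDWH need only $O(\log\log\kappa)$ iterations (Byers & Xu, 2008; Nakatsukasa et al., 2010), and the SVD needs about $n^3$ operations. Standard implementations of the underlying factorizations have $\Omega(n)$ dependent steps. Appendix A discusses parallel variants and other related work.

### 1.3 Contributions

We present Polar Local (Algorithm 1), which has the operation count of the first family and the arithmetic of the SVD. For square matrices at fixed accuracy, the comparison is as follows.

| Method | Matrix operations | Arithmetic |
|---|---|---|
| Newton–Schulz, Polar Express | $\Theta(\log\kappa)$ products | $\Theta(n^3\log\kappa)$ |
| Scaled Newton, QDWH | $O(\log\log\kappa)$ factorizations | $O(n^3\log\log\kappa)$ |
| Polar Local (Theorem 3.1) | $\Theta(\log\kappa)$ products | $O(n^3)$ |

The idea is that a matrix has only $n$ singular values, so it cannot have many of them at each of $\log\kappa$ scales. We sort the singular directions by scale and treat each range of scales on a submatrix. Long ranges need many products, but we arrange that their submatrices are small.

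Theorem 3.2 shows that the number of products is optimal up to a constant factor, even for randomized and adaptive programs. Our results are asymptotic. The constants are large, we report no experiments, and we do not claim a speedup at the parameters now used in Muon.

**Notation.** Logarithms are to base two. We write $\|\cdot\|$ for the spectral norm and $\sigma(Z)$ for the set of singular values. Eigenvalues and singular values are numbered in decreasing order. For an odd function $f$, the matrix $f(Z)$ is obtained by applying $f$ to the singular values of $Z$. Matrix indices refer to $b\times b$ blocks. Thus $B_{[j]}$ is the leading principal submatrix with $j$ block rows, and $B/j$ is its Schur complement, with $B/0=B$. We set
$$L=\log(1/\ell),\qquad E=\log\log(1/\varepsilon).$$

## 2 Approximations by Products of Any Shape

A *program* makes a sequence of *calls*. Each call does one of the following:

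1. It multiplies two matrices.
2. It forms a linear combination of two matrices, transposes a matrix, reads or overwrites a contiguous submatrix, or creates a zero, identity or standard Gaussian matrix.
3. It tests whether $\|B\|_F\le\theta$. Either answer is allowed if $\|B\|_F$ is within a factor $3/2$ of $\theta$.

The next call, including its scalars and index ranges, is determined by $m,n,\ell,\varepsilon$ and the answers so far. No inversion or factorization is available. A batch of products counts as one call per product.

Fix $\omega\in(2,3]$. Multiplying an $x\times y$ matrix by a $y\times z$ matrix has *cost*
$$xyz\,\min(x,y,z)^{\omega-3}.$$
For $\omega=3$ this is the usual count. For smaller $\omega$ it describes tiling by a fast square algorithm. The same program will work for every $\omega$, so its savings do not come from hidden fast multiplication. Implied constants depend only on $\omega$.

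We use the functions
$$r_t(x)=\frac{tx}{t^2+x^2},\qquad \psi(x)=\frac{x}{\sqrt{1+x^2}},$$
and the following standard facts, proved in Appendix B.

**Lemma 2.1.** Let $0<l\le u$ and $0<\delta\le1/4$.

(a) If $\sigma(Z)\subset[l,u]$, then $O(\log(2u/l)+\log\log(1/\delta))$ Newton–Schulz steps approximate $\operatorname{polar}(Z)$ within $\delta$. If $P$ is positive definite with spectrum in $[l,u]$, as many steps give $W$ with $\|P^{1/2}W-I\|\le\delta$.

(b) For all $Z,Z'$ of the same shape, $\|r_t(Z)-r_t(Z')\|\le\|Z-Z'\|/t$ and $\|\psi(Z)-\psi(Z')\|\le\|Z-Z'\|$.

(c) If $\sigma(Z),\sigma(Z')\subset[l,u]$, then $\|\operatorname{polar}(Z)-\operatorname{polar}(Z')\|\le2u^2l^{-3}\|Z-Z'\|$.

## 3 The Polar Local

### 3.1 Conditioning costs only calls

**Theorem 3.1.** Let $m\ge n$, $2^{-n}\le\ell\le1/2$ and $0<\varepsilon\le1/4$. For every $M\in\mathbb R^{m\times n}$ with $\sigma(M)\subset[\ell,1]$, Algorithm 1 returns $X$ with
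$$\|X-\operatorname{polar}(M)\|\le\varepsilon$$
with probability at least $1-e^{-\sqrt n/8}$. It makes $O(L+E)$ calls. Two of its products have cost $mn^{\omega-1}$, and all its other products together have cost $O(En^\omega)$. These guarantees hold in floating point arithmetic with $O(\log(m/(\ell\varepsilon)))$ bits.

Apart from transposing $M$, each call that is not a product touches $O(n^2)$ entries. Since $L\le n$, the total arithmetic for $\omega=3$ is $O(mn^2+En^3)$.

The number of calls does not depend on the dimensions. No bound of this kind can be smaller by more than a constant factor.

**Theorem 3.2.** Fix $\ell\le1/2$, $\varepsilon\le1/4$ and integers $N,\nu$. Suppose that for infinitely many $n$, some program has error at most $\varepsilon$ with probability at least $1/2$ on each $n\times n$ input with $\sigma(M)\subset[\ell,1]$. Suppose it makes at most $N$ calls, of which at most $\nu$ are products. Then $\nu\ge L+E-5$.

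The proofs are in Appendices D–F. In a polynomial method, every product has cost at least $n^\omega$. At fixed accuracy, Theorem 3.1 therefore improves on every fixed polynomial method for square matrices by a factor $\Omega(\log\kappa)$.

**Remark 3.3 (Could the cost be lower?).** For orthogonal $Q_1,Q_2$, the matrix
$$\frac13\begin{pmatrix}I&Q_1&0\\Q_1^\top&I&Q_2\\0&Q_2^\top&I\end{pmatrix}$$
has singular values in $[1/8,1]$, and the upper right block of its polar factor is $-Q_1Q_2/2$. To see this, conjugate by $\operatorname{diag}(Q_1,I,Q_2^\top)$ and diagonalize the resulting $3\times3$ matrix. So a cost of $o(n^\omega)$ at fixed accuracy would give an equally cheap way to multiply orthogonal matrices within $2\varepsilon$.

**Remark 3.4 (Guessing $\ell$).** A very cautious guess for $\ell$ increases the number of calls but not the bound on the cost. For any $M$ with $\|M\|\le1$, even a singular one, we may also run the algorithm on $\frac12\binom{M}{\ell I}$. The upper block of the output approximates $M(M^\top M+\ell^2I)^{-1/2}$, a polar factor with a soft cutoff at $\ell$.

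### 3.2 Factoring with small products

Set
$$\rho=L/E,\qquad k=\lceil\sqrt\rho\,\rceil,\qquad b=\lceil n/k\rceil,\qquad F=E+\log\rho .$$
If $\rho$ is bounded, Newton–Schulz already proves Theorem 3.1. We therefore assume $\rho\ge\rho_0$, a large absolute constant.

Call a product *small* if all its dimensions are at most $4b$, and *large* otherwise. Any $O(L)$ small products have total cost
$$O(Lb^\omega)=O(Ln^\omega/k^2)=O(En^\omega).\tag{1}$$
So it is enough to count the calls and to bound the cost of the large products.

Our first tool is block Cholesky factorization, with Newton–Schulz applied to the pivots. In general each pivot can be as ill-conditioned as the whole matrix. After a random congruence, however, the logarithms of their condition numbers telescope.

**Definition 3.5.** A *profile* on $[l,u]$ is a nonincreasing sequence $(a_i)_{i\in\mathbb Z}$ with $a_i=u$ for $i\le0$ and $a_i=l$ for $i\ge q$. A positive definite matrix $B$ of order $qb$ is *$K$-graded* on $[l,u]$ if, for some profile,
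$$\|B/j\|\le Ka_{j-1}\quad(0\le j<q),\qquad \lambda_{\min}(B_{[j]})\ge a_{j+1}/K\quad(1\le j\le q).$$

**Lemma 3.6.** Let $A$ be positive definite of order $qb$ with spectrum in $[l,u]$. Take the profile with $a_i=\lambda_{ib}(A)$ for $0<i<q$. Let $G$ be standard Gaussian, and put
$$\Omega=I+\frac{G}{6\sqrt{qb}},\qquad B=\Omega^\top A\Omega .$$
With probability at least $1-q^2e^{-b/2}$, we have $\sigma(\Omega)\subset[\frac12,\frac32]$ and, for all $1\le p\le q$ and all $j$ in the ranges above,
$$\|B/j\|\le(103q/p)^2a_{j-p},\qquad \lambda_{\min}(B_{[j]})\ge(103q/p)^{-2}a_{j+p}.\tag{2}$$
In particular, $B$ is $(103q)^2$-graded.

We compute the inverse square root of each pivot to accuracy $\eta=(\ell\varepsilon)^C$, where $C$ is a large absolute constant. Note that $\log\log(1/\eta)=O(F)$. Until Appendix F, we count the calls this requires but treat the result as exact.

**Lemma 3.7.** Let $B$ be $K$-graded on $[l,u]$, with $q\le k$ and $12\le K=O(k^2)$. Given $B,K,l,u$, but not the profile, a program computes a block upper triangular $R$ with $R^\top R=B$, together with $R^{-1}$. It makes $O(\log(u/l)+qF)$ calls, and its large products cost $O((qb)^\omega)$.

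These two lemmas invert any positive definite matrix, because $A^{-1}=\Omega R^{-1}R^{-\top}\Omega^\top$. Using this inside the scaled Newton iteration gives the following.

**Lemma 3.8.** Let $Z$ have $qb$ columns and between $qb$ and $2qb$ rows, with $q\le k$. Suppose $\sigma(Z)\subset[l,u]$ and $\Lambda:=\log(u/l)\le40L$. A program approximates $\operatorname{polar}(Z)$ within $\delta\le1/4$ using
$$O(\Lambda+qF\log\rho+\log\log(1/\delta))$$
calls. Its large products cost
$$O\big((qb)^\omega\,[E+\log(2+\Lambda)+\log\log(1/\delta)]\big).$$
It uses Lemma 3.6 $O(\log\rho)$ times and succeeds whenever those uses do.

The proofs are in Appendix B. Applied to the whole input, Lemma 3.8 leaves a factor $\log\log\kappa$ in the cost. The next two subsections remove it.

### 3.3 Sorting the singular directions by scale

Pad $A=M^\top M$ with an identity block so that it has order $kb$. For an invertible block upper triangular $T$ of this order, let $\alpha_j$ be the norm of the first $j$ block rows of $T^{-1}$. Let $\beta_j$ be the norm of the last $k-j$ block columns of $T$. Put $\alpha_j=0$ for $j\le0$ and $\beta_j=0$ for $j\ge k$.

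**Lemma 3.9.** With one use of Lemma 3.6, a program computes an orthogonal $V$, a block upper triangular $T$ with $T^\top T=V^\top AV$, its inverse, and integers $0\le s_0\le\dots\le s_{k-1}\le2L$ such that
$$\alpha_{j-2p}\le C_1\frac kp\,2^{s_j},\qquad \beta_{j+2p}\le C_1\frac kp\,2^{-s_j}\qquad(0\le j<k,\ 1\le p\le k).\tag{3}$$
Here $C_1$ is absolute. The program makes $O(L+kF)$ calls, and its large products cost $O(n^\omega)$.

Informally, block $j$ of $T$ lives at scale $2^{-s_j}$. The function $r_t$ selects the singular values near $t$, and it can be evaluated on the corresponding blocks alone.

**Lemma 3.10.** Let $0\le j_0<j_1\le k$ and $J=\{j_0+1,\dots,j_1\}$. Then
$$\|r_t(T)-0\oplus r_t(T_{JJ})\oplus0\|\le t\alpha_{j_0}+\beta_{j_1}/t .$$

### 3.4 Choosing the stops

Let $w_0$ be the least power of two that is at least $\log(1/\varepsilon)+C_2$, where $C_2$ is a large absolute constant. Then $w_0\ge E$ and $\log w_0=O(E)$. If $w_0>L/2$, Lemma 3.8 is already cheap enough. So assume $w_0\le L/2$.

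For an interval $\mathcal I$ of length $w$, let $3\mathcal I$ be the concentric half-open interval of length $3w$. Call $\mathcal I$ *heavy* if
$$\#\{j:s_j\in3\mathcal I\}>4p_w,\qquad\text{where }p_w=\lceil kw_0/w\rceil .$$
Let $H$ be the power of two in $[2L,4L)$. Starting from $[-H,H)$, bisect heavy intervals until none remain. The resulting intervals are the *cells*. The longer a cell is, the fewer blocks lie near it.

**Lemma 3.11.** Every cell has length $w\in[4w_0,4L]$, and at most $3k/p_w$ cells have length $w$. For a cell with length $w$ and center $x$, put $t=2^{-x}$. The integers $s_j$ determine indices $0\le j_0<j_1\le k$ and $h$ such that
$$j_1-j_0\le9p_w,\qquad t\alpha_{j_0}+\beta_{j_1}/t\le2C_1w\,2^{-3w/2},\qquad \max(t\alpha_h,\ \beta_h/t)\le2^{4w}.$$

Lemmas 3.9–3.11 are proved in Appendix C.

To each cell we attach the filter
$$g_{\mathcal I}(\sigma)=\psi(c_wr_t(\sigma)),\qquad c_w=2^{w/2}-2^{-w/2}.$$
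The sum $g$ of these filters lies between $1/2$ and $\pi/2$ on the singular values of $T$. Thus $g(T)$ is well-conditioned and has the same polar factor as $T$.

Each filter is evaluated on its own submatrix $T_{JJ}$. That submatrix may still have singular values very far from $t$, and the index $h$ lets us remove their effect. Split $J$ into its indices $\le h$ and $>h$, either part possibly empty, and write
$$T_{JJ}=\begin{pmatrix}T_{11}&T_{12}\\0&T_{22}\end{pmatrix},\qquad 
Z_{\mathcal I}=\begin{pmatrix}I&T_{12}/t\\0&T_{22}/t\\tT_{11}^{-1}&0\\0&I\end{pmatrix}.\tag{4}$$
The block $T_{11}^{-1}$ is a submatrix of $T^{-1}$, so it is already available. We will see that $Z_{\mathcal I}$ has condition number $2^{O(w)}$ and that its polar factor yields $r_t(T_{JJ})$.

### 3.5 Finite precision considerations

We symmetrize matrices that ought to be symmetric, store zero blocks exactly, and enlarge the grading constants by a fixed factor. Appendix F shows that a local error $\eta$ then perturbs the computation by at most $(\ell\varepsilon)^{-O(1)}\eta$. This covers both rounding and the truncation of the pivot iterations.

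### 3.6 The algorithm

**Algorithm 1 (Polar Local).** *Input:* $M,\ell,\varepsilon$. *Output:* an approximation to $\operatorname{polar}(M)$.

1. Form $A=M^\top M$. If $\rho<\rho_0$, compute $W\approx A^{-1/2}$ by Lemma 2.1(a) with $\delta=\varepsilon/2$, and return $MW$.
2. Pad $A$, and compute $V,T,T^{-1}$ and the $s_j$ by Lemma 3.9.
3. If $w_0>L/2$, compute $Q\approx\operatorname{polar}(T)$ within $\varepsilon/2$ by Lemma 3.8 on $[\ell/2,2]$, and go to step 6.
4. Set $S=0$. For each cell, use Lemma 3.8 twice:
   - Compute $\binom{Q_1}{Q_2}\approx\operatorname{polar}(Z_{\mathcal I})$ within $2^{-2w}$, using the interval $[2^{-5w},2^{5w}]$. Here $Q_1,Q_2$ are square. Set $Y=Q_1Q_2^\top$.
   - Approximate $\operatorname{polar}\binom{c_wY}{I}$ within $2^{-w}$, using the interval $[1/2,2^w]$. Add the upper half of the result to $S_{JJ}$.
5. Compute $Q\approx\operatorname{polar}(S)$ within $\varepsilon/4$ by Lemma 2.1(a) on $[1/4,2]$.
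6. Return $MW$, where $W$ is the leading $n\times n$ submatrix of $VT^{-1}QV^\top$.

The program halts if it exceeds the budgets of Theorem 3.1. This happens only when a use of Lemma 3.6 fails.

## A Related Work

**Polynomial and spectrum-aware methods.** Amsel et al. (2026, Section 6.3) ask for the best sign polynomial under a budget of products. Rubensson et al. (2026) and Du & Su (2026) give improved schemes. Yang et al. (2026) and Topollai & Choromanska (2026) adapt the coefficients to the spectrum, and Sun et al. (2026) deflate leading components first. All of these still iterate on full-size matrices. Our starting point was Appendices I and J of Amsel et al. (2025), which treat outlying singular values separately and reduce a tall problem to two tall products. Steps 1 and 6 use their reduction.

**Parallel inversion.** Pan & Reif (1985) invert with $O(\log\kappa)$ full-size products. Bailey & Ferguson (1988) and Sanders et al. (2013) combine block recursion with Newton iteration. The latter work, the closest precedent for Section 3.2, attains optimal work in polylogarithmic time. With $k$ pivots, that approach gives $O(kL)$ calls and cost $O(n^\omega(1+k^{1-\omega}L))$. Making this $O(n^3)$ takes order $L^{3/2}$ calls, and using it for the polar factor adds a factor $\log L$ to the cost. Lemmas 3.7 and 3.11 remove these two losses.

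**Borrowed tools.** The factorization in Lemma 3.9 is a variant of QLP (Stewart, 1999) and randomized URV (Demmel et al., 2007a). Its analysis uses oversampling as in Halko et al. (2011). The Gaussian estimate (5) follows Sankar et al. (2006) and Bürgisser & Cucker (2010). The recursive elimination order is Toledo's (1997). Obtaining $r_t$ from an orthonormal basis of a stacked matrix is the device behind QDWH. The cells come from a Calderón–Zygmund stopping rule.

## B Proofs of Lemmas 2.1 and 3.6–3.8

**Proof of Lemma 2.1.** (a) The polynomial $f(x)=(3x-x^3)/2$ maps $[0,1]$ into itself and satisfies $1-f(x)^2\le(1-x^2)^2$. After $\nu$ steps from $Z/u$, the error is therefore at most $(1-l^2/u^2)^{2^\nu}$.

For $P$, start from $Y_0=P/u$ and $W_0=u^{-1/2}I$, and iterate
$$W_{\nu+1}=W_\nu(3I-Y_\nu)/2,\qquad Y_{\nu+1}=Y_\nu(3I-Y_\nu)^2/4 .$$
By induction, $P^{1/2}W_\nu=Y_\nu^{1/2}$ is the $\nu$th iterate of $f$ on $(P/u)^{1/2}$.

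(b) Let $\mathcal Z=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. Then $r_t(Z)$ is the upper right block of $t(\mathcal Z-\mathrm itI)^{-1}$, and the resolvent identity gives the first bound. Next,
$$\psi(Z)=\frac2\pi\int_0^\infty Z\big(Z^\top Z+(1+y^2)I\big)^{-1}dy .$$
By the first bound, the integrand is Lipschitz with constant $1/(1+y^2)$. Integrating gives the second bound.

(c) The formula $P^{-1/2}=\frac2\pi\int_0^\infty(P+y^2I)^{-1}dy$ gives $\|P^{-1/2}-P'^{-1/2}\|\le\frac12l^{-3}\|P-P'\|$ for $P,P'\succeq l^2I$. Apply this to $Z^\top Z$ and $Z'^\top Z'$, which differ by at most $2u\|Z-Z'\|$. ∎

**Proof of Lemma 3.6.** Let $Y$ be $r\times(r+d)$, with independent Gaussian entries of unit variance and arbitrary means. We first show that
$$\Pr\Big[\sigma_{\min}(Y)\le\frac{d}{e^2\sqrt{r+d}}\Big]\le e^{-d}.\tag{5}$$
Let $z\in\mathbb R^r$ be an independent standard Gaussian vector, and let $\gamma=\mathbb E|z_1|^d\ge(d/e)^{d/2}$.

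Fix a unit vector $v$. After a rotation taking $v$ to the first coordinate vector, $\|Y^\dagger v\|^{-1}$ is the distance from the first row of $Y$ to the span of the others. Given those rows, this is the norm of a shifted standard Gaussian vector in dimension $d+1$. Anderson's inequality gives $\mathbb E\|Y^\dagger v\|^d\le\mathbb E\chi_{d+1}^{-d}=1/\gamma$. Hence
$$\gamma\,\mathbb E\|Y^\dagger\|^d\le\mathbb E\|Y^\dagger z\|^d\le\mathbb E\|z\|^d/\gamma\le(r+d)^{d/2}/\gamma ,$$
and Markov's inequality proves (5).

Let $U_i$ hold the top $ib$ eigenvectors of $A$, and let $\Omega_j$ hold the first $j$ block columns of $\Omega$. Except with probability $e^{-qb/2}$, we have $\|G\|\le3\sqrt{qb}$, which gives the claim about $\sigma(\Omega)$. By (5), each inequality
$$\sigma_{\min}(U_i^\top\Omega_j)\ge\frac{|i-j|}{45q}\qquad(1\le i,j\le q,\ i\ne j)$$
fails with probability at most $e^{-b}$. The total failure probability is at most $q^2e^{-b/2}$. Assume no failure occurs.

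If $j+p<q$, then $x^\top B_{[j]}x\ge a_{j+p}\|U_{j+p}^\top\Omega_jx\|^2$, which gives the second bound in (2). If $j+p\ge q$, use $B\succeq(l/4)I$.

For the first bound, recall that
$$y^\top(B/j)y=\min_x\Big\|A^{1/2}\Omega\binom xy\Big\|^2 .$$
If $j\le p$, take $x=0$. Otherwise take $x=-(U_{j-p}^\top\Omega_j)^\dagger U_{j-p}^\top\Omega\binom0y$. Then $\Omega\binom xy$ is orthogonal to $U_{j-p}$, and its norm is at most
$$\tfrac32\big(1+\tfrac32\cdot45q/p\big)\|y\|\le103(q/p)\|y\|.$$
On the orthogonal complement of $U_{j-p}$, the matrix $A$ has norm at most $a_{j-p}$. ∎

**Proof of Lemma 3.7.**

*Step 1: the elimination.* We solve $R^\top N=[B,I]$ for $N=[R,R^{-\top}]$. Let $P_i$ be the leading block of $B/(i-1)$. The $i$th block row of $N$ is
$$N_i=P_i^{-1/2}\Big([B,I]_i-\sum_{h<i}R_{hi}^\top N_h\Big).\tag{6}$$
The bracket vanishes in its first $i-1$ blocks, and its $i$th block is $P_i$.

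To process a range of $d$ block rows, process its first half recursively, subtract that half's contribution from the second half with one product, and process the second half. The product costs $O(qb(db)^{\omega-1})$. Summing over the recursion gives $O(q)$ calls and cost
$$O\Big((qb)^\omega\sum_{\nu\ge0}2^{\nu(2-\omega)}\Big)=O((qb)^\omega).$$
It remains to find an interval containing the spectrum of each pivot.

*Step 2: estimating the profile.* Put $\tau_i=u$ for $i\le0$. Before handling pivot $i\ge1$, we find $\tau_i$ with
$$a_{i+4}/K^2\le\tau_i\le Ka_{i+1}.\tag{7}$$
By induction, $u_i:=K^3\tau_{i-6}$ satisfies
$$\|B/(i-1)\|\le Ka_{i-2}\le u_i\le K^4a_{i-6}.$$

If $i>q-3$, take $\tau_i=l$. Otherwise form the leading $4b\times4b$ submatrix $\widehat P$ of $B/(i-1)$ from $B$ and the known rows of $R$. This takes one product of cost $O(qb^\omega)$, and these costs sum to $O((qb)^\omega)$.

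The matrix $\widehat P^{-1}$ is a principal submatrix of $B_{[i+3]}^{-1}$. So every eigenvalue of $\widehat P$ is at least $a_{i+4}/K$. Also, $P_{i+3}^{-1}$ is a principal submatrix of $\widehat P^{-1}$, and $\|P_{i+3}\|\le Ka_{i+1}$. By interlacing, at least $b$ eigenvalues of $\widehat P$ are at most $Ka_{i+1}$.

Compute $D_\nu=(I-\widehat P/(2u_i))^{2^\nu}$ for $\nu=0,1,\dots$ by squaring, and put $\tau=u_i2^{-\nu}$. An eigenvalue $\lambda$ of $\widehat P$ gives an eigenvalue of $D_\nu$ in $[e^{-\lambda/\tau},e^{-\lambda/(2\tau)}]$. Therefore
$$\tau\ge Ka_{i+1}\ \Longrightarrow\ \frac{\|D_\nu\|_F}{\sqrt{4b}}\ge\frac1{2e}>\frac16,$$
$$\tau\le\frac{a_{i+4}}{6K}\ \Longrightarrow\ \frac{\|D_\nu\|_F}{\sqrt{4b}}\le e^{-3}<\frac1{20}.$$
Stop when a test first reports $\|D_\nu\|_F\le\sqrt{4b}/10$, and set $\tau_i=\tau$. The first implication gives $\tau_i<Ka_{i+1}$ and $\nu\ge1$. The second, applied to the preceding test, gives $\tau_i>a_{i+4}/(12K)$. Since $K\ge12$, this proves (7).

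*Step 3: telescoping.* We have $\lambda_{\min}(P_i)\ge\lambda_{\min}(B_{[i]})\ge\tau_i/K^2$. So the spectrum of $P_i$ lies in the known interval $[\tau_i/K^2,u_i]$. The squarings and the Newton–Schulz iteration for pivot $i$ use only small products, and they take $O(\log(K^8a_{i-6}/a_{i+4})+F)$ calls. Finally, $\log K=O(F)$ and
$$\sum_{i=1}^q\log\frac{a_{i-6}}{a_{i+4}}\le10\log\frac ul.\qquad∎$$

**Proof of Lemma 3.8.** The scaled Newton step
$$Z\leftarrow\tfrac12\big(Z/\mu+\mu Z(Z^\top Z)^{-1}\big),\qquad\mu=\sqrt{lu},$$
preserves the polar factor and maps the singular values into $[1,\sqrt{u/l}]$. We record the wider interval $[1/2,2\sqrt{u/l}]$, so $\Lambda$ becomes $\Lambda/2+2$. By Lemmas 3.6 and 3.7, with a fresh Gaussian matrix, the step takes $O(\Lambda+qF)$ calls and its large products cost $O((qb)^\omega)$.

Repeat until $\Lambda\le E+4$. This takes $O(\log(2+\Lambda/E))=O(\log\rho)$ steps. The successive values of $\Lambda$ sum to at most twice the initial value plus four per step. Finish with Lemma 2.1(a). ∎

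## C Proofs of Lemmas 3.9–3.11

**Proof of Lemma 3.9.** Let $\varsigma_i=\lambda_{ib}(A)^{1/2}$ for $0<i<k$, with $\varsigma_i=1$ for $i\le0$ and $\varsigma_i=\ell$ for $i\ge k$. Apply Lemmas 3.6 and 3.7 to $A^2$, obtaining $\Omega^\top A^2\Omega=R^\top R$. Then $V=A\Omega R^{-1}$ is orthogonal, and
$$V^\top A=R\Omega^{-1},\qquad A^{-1}V=\Omega R^{-1}.\tag{8}$$

Split $V=[V_{\le j},V_{>j}]$ after block column $j$, and put $\Theta_p=206k/p$. The trailing part of $R$ is a Cholesky factor of the Schur complement in (2), and its leading part is a Cholesky factor of the leading submatrix. So (2) and (8) give
$$\|V_{>j}^\top AV_{>j}\|\le\Theta_p\varsigma_{j-p}^2,\qquad \|V_{\le j}^\top A^{-1}V_{\le j}\|\le\Theta_p/\varsigma_{j+p}^2.\tag{9}$$

Let $B'=V^\top AV$. Its Schur complement $B'/j$ is dominated by its trailing submatrix, and $(B'_{[j]})^{-1}\preceq(B'^{-1})_{[j]}$. By (9), $B'$ is $206k$-graded on $[\ell^2,1]$. Lemma 3.7 now gives $T$ and $T^{-1}$. The left sides of (9) are exactly $\beta_j^2$ and $\alpha_j^2$.

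Let $\theta_j$ be the Frobenius norm of the last $k-j$ block columns of $T$, divided by $\sqrt{kb}$. These numbers are nonincreasing and lie in $[\ell/\sqrt k,1]$. By (9), and by the Eckart–Young theorem when $j+p<k$,
$$\theta_j\le\beta_j\le\sqrt{\Theta_p}\,\varsigma_{j-p},\qquad \theta_j\ge\sqrt{p/k}\;\varsigma_{j+p}.$$
Combining these with (9) at indices $j-2p$ and $j+2p$ yields
$$\alpha_{j-2p}\le\Theta_p/\theta_j,\qquad\beta_{j+2p}\le\Theta_p\theta_j .$$
These bounds are trivial when $j-2p\le0$ or $j+2p\ge k$, respectively.

Start with $s=0$. For $j=0,\dots,k-1$, increase $s$ by one as long as a test reports $\theta_j\le2^{-s-1}$, and then set $s_j=s$. This gives
$$\tfrac13\,2^{-s_j}\le\theta_j\le\tfrac32\,2^{-s_j},$$
which proves (3). It also gives $s_j\le L+\frac12\log k+1\le2L$, so the scan takes $O(L+k)$ calls. ∎

**Proof of Lemma 3.10.** Zeroing the last $k-j_1$ block columns of $T$ produces $T_{[j_1]}\oplus0$. By Lemma 2.1(b), this changes $r_t(T)$ by at most $\beta_{j_1}/t$.

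For invertible $Z$, we have $r_t(Z)=r_{1/t}(Z^{-\top})$. The matrix $T_{[j_1]}^{-1}$ is the leading part of $T^{-1}$. Zeroing its first $j_0$ block rows is a change of norm at most $\alpha_{j_0}$, and it produces $0\oplus T_{JJ}^{-1}$. Lemma 2.1(b), now for $r_{1/t}$, gives $\|r_t(T_{[j_1]})-0\oplus r_t(T_{JJ})\|\le t\alpha_{j_0}$. ∎

**Proof of Lemma 3.11.** An interval of length $4w_0$ is never heavy, since $4p_{4w_0}\ge k$. The initial interval has length at least $8w_0$, and its triple contains every $s_j$. It is heavy because $4\lceil k/8\rceil<k$. Thus every cell has length in $[4w_0,4L]$ and has a heavy parent.

Each $s_j$ lies in the triples of at most three dyadic intervals of length $2w$. So at most $3k/(4p_{2w})$ of those intervals are heavy. Since $p_w\le2p_{2w}$, at most $3k/p_w$ cells have length $w$.

Fix a cell and write $p=p_w$, so that $k/p\le w$. Let $j_-$ be the last index with $s_j<x-3w/2$, or $-1$ if there is none. Let $j_+$ be the first index with $s_j\ge x+3w/2$, or $k$ if there is none. The cell is not heavy, so $j_+-j_-\le4p+1$. Set
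$$j_0=\max(0,j_--2p),\qquad j_1=\min(k,j_++2p).$$
Then $0<j_1-j_0\le9p$. By (3), both $t\alpha_{j_0}$ and $\beta_{j_1}/t$ are at most $C_1w2^{-3w/2}$.

Let $p'=p_{2w}$, so that $k/p'\le w$ as well. The parent is heavy, so at least $4p'+1$ consecutive indices satisfy $|s_j-x|\le7w/2$. Choose $h$ with both $h-2p'$ and $h+2p'$ among them. By (3), both $t\alpha_h$ and $\beta_h/t$ are at most $C_1w2^{7w/2}$. This is at most $2^{4w}$ when $C_2$ is large. ∎

## D Proof of Theorem 3.1

Here the arithmetic and the pivot inverse square roots are exact. We prove an error bound of $\varepsilon/2$, leaving the other half for Appendix F. If $\rho<\rho_0$, then $L=O(E)$, and Lemma 2.1(a) proves the theorem. Assume $\rho\ge\rho_0$ and that all uses of Lemma 3.6 succeed.

*Step 1: reduction to $T$.* Let $M'=M\oplus I$ be the padded input. The matrix $U=M'VT^{-1}$ has orthonormal columns, and $M'=UTV^\top$. Hence $\operatorname{polar}(M')=U\operatorname{polar}(T)V^\top$. The output is a submatrix of $UQV^\top$, so it suffices to show
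$$\|Q-\operatorname{polar}(T)\|\le\varepsilon/2 .$$
In step 3 of the algorithm this holds by construction. We now treat steps 4 and 5.

*Step 2: the filters.* For a cell, let $t_\pm=2^{\pm w/2}t$ and
$$\phi_{\mathcal I}(\sigma)=\arctan(t_+/\sigma)-\arctan(t_-/\sigma)\in[0,\pi/2).$$
The tangent subtraction formula gives $\tan\phi_{\mathcal I}=c_wr_t$. Therefore
$$g_{\mathcal I}=\sin\phi_{\mathcal I}\in\big[\tfrac2\pi\phi_{\mathcal I},\ \phi_{\mathcal I}\big].$$
The cells partition $[-H,H)$, so the angles sum to $\arctan(2^H/\sigma)-\arctan(2^{-H}/\sigma)$. For $\sigma\in[\ell/2,2]$, this lies in $[\pi/4,\pi/2]$. Thus $g(T)$ has singular values in $[1/2,\pi/2]$, and $\operatorname{polar}(g(T))=\operatorname{polar}(T)$.

*Step 3: one cell.* In (4), we have $\|tT_{11}^{-1}\|\le t\alpha_h\le2^{4w}$ and $\|\binom{T_{12}}{T_{22}}\|/t\le\beta_h/t\le2^{4w}$. So $\|Z_{\mathcal I}\|\le2^{5w}$. The first and last of its four displayed rows form a square matrix whose inverse has norm at most $1+2^{4w}$. So $\sigma_{\min}(Z_{\mathcal I})\ge2^{-5w}$.

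Moreover,
$$Z_{\mathcal I}=\binom{T_{JJ}/t}{I}\operatorname{diag}(tT_{11}^{-1},I).$$
The orthogonal projector onto its range therefore has upper right block $r_t(T_{JJ})$. It follows that $\|Y-r_t(T_{JJ})\|\le3\cdot2^{-2w}$. In particular $\|Y\|\le1$, which justifies the second interval in step 4.

The upper half of $\operatorname{polar}\binom{c_wY}I$ is $\psi(c_wY)$. By Lemmas 2.1(b), 3.10 and 3.11, the contribution of the cell to $S$ differs from $g_{\mathcal I}(T)$ by at most
$$2^{w/2}\big(2C_1w2^{-3w/2}+3\cdot2^{-2w}\big)+2^{-w}\le(2C_1w+2)2^{-w}.$$

*Step 4: the total error.* There are at most $3k/p_w\le3w$ cells of length $w$. For large $C_2$,
$$\|S-g(T)\|\le\sum_{w\ge4w_0}3w(2C_1w+2)2^{-w}\le2^{-w_0}\le2^{-11}\varepsilon .$$
Thus $\sigma(S)\subset[1/4,2]$. By Lemma 2.1(c), $\|\operatorname{polar}(S)-\operatorname{polar}(T)\|\le\varepsilon/4$. Step 5 of the algorithm adds at most $\varepsilon/4$.

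*Step 5: the calls.* Steps 2 and 3 of the algorithm take $O(L+kF\log\rho)$ calls. A cell takes $O(w+p_wF\log\rho)$ calls. The cell lengths sum to less than $8L$, and they take $O(\log\rho)$ distinct values because $w_0\ge E$. For each length, the numbers $p_w$ sum to at most $3k$. Since $F\le2E\log\rho$, the total is
$$O(L+E+kF\log^2\rho)=O(L+E\sqrt\rho\,\log^3\rho)=O(L).$$

*Step 6: the cost.* The two products involving $M$ cost $mn^{\omega-1}$ each. The small products are covered by (1). The other large products outside step 4 of the algorithm cost $O(En^\omega)$. For step 3, this uses $\log L\le\log(2w_0)=O(E)$.

By Lemmas 3.8 and 3.11, the large products of all cells of length $w$ cost
$$O\Big(\frac k{p_w}(p_wb)^\omega(E+\log w)\Big)=O\Big(n^\omega\Big(\frac{w_0}w+\frac1k\Big)(E+\log w)\Big).$$
Here we used $kb\le2n$ and $(p_w/k)^{\omega-1}\le p_w/k\le w_0/w+1/k$. Now sum over powers of two $w\in[4w_0,4L]$. The terms with $w_0/w$ contribute $O(n^\omega(E+\log w_0))$. Since $\log w\le F+2$, the terms with $1/k$ contribute $O(n^\omega F\log\rho/k)$. Both are $O(En^\omega)$.

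*Step 7: the probability.* Lemma 3.6 is used $O(k\log^2\rho)$ times, each time with a fresh Gaussian matrix. Since $\rho_0\le\rho\le L\le n$, we have $k\le2\sqrt n$ and $b\ge\sqrt n/2$. The failure probability is $O(k^3\log^2\rho)\,e^{-\sqrt n/4}$, which is at most $e^{-\sqrt n/8}$ when $\rho_0$ is large. ∎

## E Proof of Theorem 3.2

We use the density Hales–Jewett theorem (Furstenberg & Katznelson, 1991). It states that for a finite set $\Sigma$, a number $\delta>0$ and all large $n$, every subset of $\Sigma^n$ of density at least $\delta$ contains a combinatorial line. Such a line is obtained by giving a nonempty set of coordinates a common value $x$, which ranges over $\Sigma$, while the other coordinates stay fixed.

Let $d=2^\nu$. Suppose that no polynomial of degree at most $d$ is within $\varepsilon$ of $\operatorname{sign}(x)$ on $[-1,-\ell]\cup[\ell,1]$. By the alternation theorem, the same is true on some finite subset $\Sigma$.

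Consider the diagonal inputs with entries in $\Sigma$. By averaging, we can fix the randomness so that the program is correct on at least half of them. There are at most $2^N$ sequences of test answers. So on a set of density at least $2^{-N-1}$, the program is correct and makes the same calls. On this set its output is a fixed polynomial map of degree at most $d$, because only products raise the degree and each at most doubles it.

For large $n$, this set contains a combinatorial line. Along the line, take the diagonal entry of the output at one of the varying coordinates. It is a polynomial in $x$ of degree at most $d$, and it is within $\varepsilon$ of $\operatorname{sign}(x)$ on $\Sigma$. This is a contradiction.

So an approximating polynomial $f$ of degree at most $d$ exists, and we may replace it by its odd part. Then $1-f(x)^2$ is a polynomial of degree at most $d$ in $y=x^2$. It equals one at $y=0$ and has magnitude at most $3\varepsilon$ on $[\ell^2,1]$. The extremal property of Chebyshev polynomials gives
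$$1\le3\varepsilon\Big(\frac{1+\ell}{1-\ell}\Big)^d\le3\varepsilon e^{3\ell d}.$$
Hence $d\ge\ln(1/(3\varepsilon))/(3\ell)\ge2^{L+E-5}$. ∎

## F Finite Precision Considerations

We assume that a computed product $BB'$ has error at most $\eta\|B\|\|B'\|$. A computed combination $\beta B+\beta'B'$ has error at most $\eta(|\beta|\|B\|+|\beta'|\|B'\|)$, and Gaussian matrices are stored with relative error $\eta$. A precision of $O(\log(m/\eta))$ bits achieves this and implements the tests. This holds for conventional multiplication and for recursive fast algorithms (Demmel et al., 2007b).

Let $\Gamma=1/(\ell\varepsilon)$, so that $\eta=\Gamma^{-C}$. Call an error *negligible* if its norm is at most $(C\Gamma)^{O(1)}\eta$, with an exponent independent of $C$. Write $\doteq$ for equality up to a negligible error. By taking $C$ large, we can make negligible errors smaller than any fixed power of $1/\Gamma$.

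The numbers $k$, $K$ and $2^w$ are $\Gamma^{O(1)}$. So are the norms of all matrices that we factor and of their inverses. A fixed number of products, sums and inverses of such matrices therefore preserves negligibility, and so does the sum over cells. It remains to check the three kinds of loops and Lemma 3.9.

**Newton–Schulz and repeated squaring.** Each run has $O(\log(C\Gamma))$ steps. The exact polar iterates, the $Y_\nu$ and the $D_\nu$ have norm at most one, so their errors grow by at most a constant factor per step. The matrix $\sqrt u\,W_\nu$ is a product of $\nu$ factors of norm at most two. Thus all rounding errors in a run are negligible, as is the truncation error of a pivot iteration.

**Cholesky factorization.** We run Lemma 3.7 with $4K$ in place of $K$. We claim that every computed row has negligible residual
$$\sum_{h\le i}R_{hi}^\top N_h-[B,I]_i$$
in block columns $i$ and beyond, with one bound for all $i$.

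Suppose this holds for the rows before $i$. Those rows are then exact rows of a block Cholesky elimination of $[B+\Delta,I+\Delta']$. Here $\Delta$ is symmetric, and $\Delta,\Delta'$ are assembled from the residuals, so they are negligible. Hence $B/2\preceq B+\Delta\preceq2B$, where $B/2$ here means $\frac12B$. This bounds the norms of the earlier rows by $\Gamma^{O(1)}$. It also shows that $B+\Delta$ is $2K$-graded with the same profile, since Schur complements are monotone in the semidefinite order.

The computed $P_i$ and $\widehat P$ differ negligibly from those of $B+\Delta$. So they satisfy the eigenvalue bounds in the proof of Lemma 3.7 with $4K$. The margins around the threshold $1/10$ absorb the errors in $D_\nu$, and (7) follows.

Consequently (6) is evaluated with negligible error, and $R_{ii}\doteq P_i^{1/2}$. Multiplying the computed row by $R_{ii}^\top$ shows that its residual is negligible. This bound depends only on the norm and eigenvalue bounds just obtained, and not on the sizes of the earlier residuals. The claim follows. Thus $R^\top R\doteq B$, and the computed inverse is $\doteq R^{-1}$.

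**Scaled Newton.** Each Gaussian matrix is independent of the current computed iterate, so Lemma 3.6 applies to that iterate. By the preceding paragraphs, the step is evaluated with negligible error. The widened interval in the proof of Lemma 3.8 therefore remains valid. The exact step preserves the polar factor, so by Lemma 2.1(c) the computed step changes it negligibly. These changes add over the $O(\log\rho)$ steps.

**Sorting by scale and the output.** The computed $V$ satisfies $V^\top V\doteq I$, so $V_0=\operatorname{polar}(V)\doteq V$. The identities (8) hold for $V_0$ up to negligible errors. The computed $R$ is an exact Cholesky factor of a matrix within a factor two of $\Omega^\top A^2\Omega$. Thus (9) holds for $V_0$ with a larger absolute constant, which we use in the second factorization. That factorization gives
$$T^\top T\doteq V_0^\top AV_0 .$$
Hence $\sigma(T)\subset[\ell/2,2]$, and (3) holds for the computed $T$ with a larger $C_1$.

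The computed $T$ is exactly block upper triangular, so Lemmas 3.10 and 3.11 and Steps 2–4 of Appendix D apply to it. They give $\|Q-\operatorname{polar}(T)\|\le\varepsilon/2$ plus a negligible term. Finally,
$$VT^{-1}\operatorname{polar}(T)V^\top\doteq V_0(T^\top T)^{-1/2}V_0^\top\doteq A^{-1/2},$$
and $\|M'VT^{-1}\|\doteq1$. The output error is therefore at most $\varepsilon/2$ plus a negligible term, which is at most $\varepsilon$ for large $C$. This completes the proof of Theorem 3.1. ∎
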